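# Necessity of Utility Confidence Intervals for Finding the n Best Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms that find the $n$ best of $N$ hypotheses, with error $\varepsilon$ and confidence $1-\delta$, are usually built from a confidence interval for the utility of one hypothesis. In this paper, we ask whether they have to be. We study worst-case sample sizes for arbitrary $[0,1]$-valued utility functions of the distribution of a discrete observation, with $n\le N/2$, $\delta\le0.1$ and $\varepsilon\le1/4$. We show that every selection algorithm yields a confidence interval with unequal tail probabilities. Ranking by this interval achieves error $\varepsilon+\varepsilon^2$ and multiplies the sample size by at most

$$O\!\left(1+\frac{\ln_+\big(\ln(1/\varepsilon)/\ln(N/\delta)\big)}{\ln(n/\delta)}\right).$$

On suitably restricted families of distributions, this factor is attained. This holds for all of these parameter values when the hypotheses are observed independently, and for $\log_2N\le n/\delta$ when they may be arbitrarily dependent. We also prove a weaker bound for hypotheses that share a target attribute with known distribution. For contingency tables of fixed size, the iterated logarithm disappears at error $2\varepsilon$.

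## 1. Introduction

Many learning and discovery tasks ask for a few hypotheses whose utility is nearly maximal, when only a sample of the data can be inspected. Scheffer and Wrobel (2001) proposed a single algorithm for all such tasks. It does not require the utility to be an average over instances. Its only requirement is a confidence interval for the utility that shrinks as the sample grows.

The user, however, has only asked which hypotheses are best. An algorithm might be able to compare utilities without being able to estimate any of them. Scheffer and Wrobel assume that this does not happen: their negative result argues from the absence of an interval to the absence of an algorithm. We are thus led to ask whether an interval is necessary, and how many examples can be wasted by insisting on one.

In this paper, we answer this question for the worst-case sample size, in the model and parameter range of Section 3. First, we turn any selection algorithm for a bounded utility function into a confidence interval with prescribed tail probabilities. Unless $\varepsilon$ is extremely small, intervals cost only a constant factor in the sample size and an additive $\varepsilon^2$ in the error. Their two tails must be treated differently, since the usual symmetric intervals can lose a factor of order $\ln(N/\delta)/\ln(n/\delta)$.

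Second, we show that the conversion is optimal when the family of distributions may be restricted. For arbitrarily dependent hypotheses, this requires $\log_2N\le n/\delta$. We construct utility functions that can be maximized exactly from one example, although every algorithm that scores the hypotheses one at a time needs of order $\ln\ln(1/\varepsilon)$ examples when $N,n,\delta$ are fixed.

Section 2 reviews prior work, and Section 3 defines the problem. Section 4 presents the conversion and its guarantee. In Section 5, we apply it to different intervals and to contingency tables, and we prove the negative results. Section 6 concludes.

## 2. Problem Setting and Prior Work

The step from estimation to selection is well understood. Hoeffding races (Maron & Moore, 1994) take it for instance-averaging utilities. Scheffer and Wrobel (2001) take it for any utility with a confidence bound $E(m,\delta)$. Their worst-case sample size is the least $m$ with $E(m,\delta/2N)\le\varepsilon/2$.

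Later work proceeds in the same direction. Tran-Thanh and Yu (2014) assume a concentrated estimator of a general functional and derive a bandit algorithm. Riondato and Vandin (2020) obtain sample sizes for subgroup discovery from uniform estimates. For means, Simchowitz et al. (2017) use different confidence levels for the upper and lower bounds in top-$n$ selection. We use the same idea in Lemma 1.

In the opposite direction, it is known how to obtain estimates from *tests*. One tests the unknown value against a sequence of thresholds and bisects (Donoho & Liu, 1991; Parnas et al., 2006; Juditsky & Nemirovski, 2020). Without further assumptions, reusing one sample and taking a union bound over the steps costs a factor of order $\ln\ln(1/\varepsilon)$. These reductions are the closest earlier results.

A selection algorithm is not handed a threshold, because it only compares unknown distributions with each other. We therefore have to extract the tests first. Their two error probabilities depend on $N$ and on $n$, respectively, and we exploit this imbalance to shorten the search. We know of no earlier converse for the $n$-best problem with general utility functions, and of no matching lower bound.

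## 3. Generalized Problem Setting

Let $H=\{1,\dots,N\}$. Each example shows, for each hypothesis $h$, a *view* $Z_h$ in a countable set $\mathcal Z$. The view might be the loss of $h$ on that example, or the cell of the contingency table of $h$ into which the example falls. We are given a family $\mathcal P$ of distributions on $\mathcal Z$, possibly all of them, and a utility function $F:\mathcal P\to\mathbb R$.

A problem instance is a distribution of $(Z_1,\dots,Z_N)$ whose marginals $P_h$ lie in $\mathcal P$. Examples are drawn independently from it, and $f(h)=F(P_h)$. We call this the *basic model*. Like the sample bound of Scheffer and Wrobel, it uses nothing about $H$ except its size.

**Definition 1 (Sample size of the $n$-best problem)** Let $S$ be the least $m\ge1$ for which some algorithm draws at most $m$ examples and, on every instance, returns with probability at least $1-\delta$ a set $G$ of $n$ hypotheses such that
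$$f(h')\le f(h)+\varepsilon\qquad\text{for all }h\in G,\ h'\notin G.$$
Let $S_{\rm ind}\le S$ be the same quantity for instances whose $N$ views are independent.

Algorithms may be sequential and randomized. By Markov's inequality, an algorithm with *expected* sample size at most $m$ and failure probability at most $0.05$ shows that $S\le 20m$ for $\delta=0.1$. So our results apply to such algorithms as well.

**Definition 2 (Sample size of an interval)** Let $I(w;\alpha,\beta)$ be the least $m\ge1$ for which some randomized estimator $\hat F\in[-\infty,\infty]$, computed from $m$ independent views, satisfies for all $P\in\mathcal P$
$$\Pr[\hat F>F(P)]\le\alpha,\qquad \Pr[\hat F<F(P)-w]\le\beta .$$

The interval is $[\hat F,\hat F+w]$. With the best possible estimator, the sample bound of Scheffer and Wrobel lies between $I(\varepsilon;\frac\delta{2N},\frac\delta{2N})$ and $I(\varepsilon;\frac\delta{4N},\frac\delta{4N})$.

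In subgroup discovery, all hypotheses refer to the same target attribute, so their views cannot be independent. We cover this case by the *shared-target model*. Each view determines a target value, all $P\in\mathcal P$ give this value the same distribution, and the $N$ views of an example must have the same target value. This corresponds to a known default probability $p_0$. Here $S_{\rm ind}$ refers to views that are independent given the target.

Throughout, $1\le n\le N/2$, $0<\delta\le0.1$, and $0<\varepsilon,\alpha,\beta\le1/4$. We write $\ln_+x=\max(0,\ln x)$ and
$$A=\ln(N/\delta),\qquad B=\ln(n/\delta),\qquad \Lambda=\ln(1/\varepsilon).$$
Let $B_*=B$ in the basic model and $B_*=\ln(1/\delta)$ in the shared-target model. The letters $C,c$ denote positive absolute constants.

## 4. Algorithm

We begin with the easy direction. Any hypothesis can do harm by being overestimated, but only the $n$ best can do harm by being underestimated.

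**Lemma 1** In both models, $S\le I(\varepsilon;\frac\delta{2N},\frac\delta{2n})$.

**Proof.** Return the $n$ hypotheses with the largest $\hat F_h$. Fix a set $G^*$ of $n$ truly best hypotheses. With probability at least $1-\delta$, we have $\hat F_h\le f(h)$ for all $h$, and $\hat F_h\ge f(h)-\varepsilon$ for all $h\in G^*$. If $G\ne G^*$, the largest utility outside $G$ is attained by some $h'\in G^*$. For each $h\in G$,
$$f(h')-\varepsilon\le\hat F_{h'}\le\hat F_h\le f(h).\qquad∎$$

Our main guarantee is the converse. Define
$$\Psi(\alpha,\beta)=1+\frac{\ln(1/\alpha)}{A}+\frac{\ln(1/\beta)}{B_*}+\frac{\ln_+(\Lambda/A)}{B_*}.\tag{1}$$

**Theorem 1 (Necessity)** In both models, for every family $\mathcal P$ and every $F:\mathcal P\to[0,1]$,
$$I(\varepsilon+\varepsilon^2;\alpha,\beta)\le C\,\Psi(\alpha,\beta)\,S_{\rm ind}.$$
In particular, $S$ is finite for all $\varepsilon$ if and only if $F$ has a vanishing confidence interval, meaning that $I(w;\alpha,\beta)$ is finite for all $w,\alpha,\beta>0$.

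The proof has two parts. We extract threshold tests from the selection algorithm, and then we search through the thresholds. Neither of the following lemmas requires $F$ to be bounded.

**Lemma 2** Let $m=S_{\rm ind}<\infty$. For each real $s$, there is a randomized test on $m$ views that

- answers "high" with probability at most $\alpha_0=\delta^{2/5}/(N-n)$ whenever $F(P)\le s$;
- answers "low" with probability at most $\beta_0$ whenever $F(P)>s+\varepsilon$.

Here $\beta_0=\delta^{2/5}/n$ in the basic model and $\beta_0=\delta^{2/5}$ in the shared-target model.

**Proof.** Call $P$ low if $F(P)\le s$ and high if $F(P)>s+\varepsilon$. If either kind is absent, a constant test suffices. We treat the basic model as the case of a constant target. For $\delta\le0.1$, we have
$$1-(1-p)^j\le\sqrt\delta\quad\Longrightarrow\quad p\le\frac{-\ln(1-\sqrt\delta)}{j}\le\frac{\delta^{2/5}}j.\tag{2}$$

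First fix finitely supported priors $\pi_0$ on low and $\pi_1$ on high distributions. Let $\mu_j$ be the mixture of $P^m$ under $\pi_j$. We draw an instance as follows. Choose an $n$-set $G^*\subset H$ uniformly. Draw the $P_h$ independently, from $\pi_1$ for $h\in G^*$ and from $\pi_0$ otherwise. Make the views independent given the target. The only correct output is $G^*$.

Condition on the sequence $y$ of target values, which is independent of $G^*$ and of the $P_h$. Let $\delta_y$ be the conditional failure probability of the algorithm, so that $\mathbb E\,\delta_y\le\delta$. Call the $m$ views of one hypothesis its column. Given $G^*$ and $y$, the columns are independent with laws $\mu_1(\cdot\mid y)$ or $\mu_0(\cdot\mid y)$.

The most probable value of $G^*$ therefore consists of the $n$ columns with the largest likelihood ratios. We break ties by independent uniform numbers. This rule is Bayes optimal, so it fails with probability at most $\delta_y$.

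Take the Neyman–Pearson test with the same tie-breaking and with the level $p$ defined by $1-(1-p)^{N-n}=\sqrt\delta$. Let $\beta_y$ be its probability of calling a high column low. If some low column is called high and some high column is called low, the Bayes rule fails. These two events are independent, so
$$\sqrt\delta\,\big(1-(1-\beta_y)^n\big)\le\delta_y .$$
By (2), $p\le\alpha_0$. In the basic model, (2) also gives $\beta_y\le\beta_0$. In the shared-target model, we get $\mathbb E\beta_y\le\sqrt\delta\le\beta_0$. Thus each pair of priors has a test with the required average errors.

It remains to find one test for all $P$. The tests form the compact convex set $[0,1]^{\mathcal Z^m}$. Each low or high $P$ imposes a continuous affine constraint on it. We have shown that every finite convex combination of these constraints can be satisfied. By the minimax theorem, any finitely many of them can be satisfied together. By compactness, all of them can. This last step is the classical argument of Kraft and Le Cam (Kraft, 1955). ∎

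Both error bounds are below $0.4$. Moreover, $\alpha_0\le e^{-0.3A}$ and $\beta_0\le e^{-0.4B_*}$. A majority of $j$ independent runs of a test with error at most $p\le0.4$ errs with probability at most $(4p(1-p))^{j/2}\le p^{cj}$. Hence, for every $r\ge1$,
$$Cr\,S_{\rm ind}\text{ views suffice for tests with errors } e^{-rA}\text{ and }e^{-rB_*}.\tag{3}$$

False "high" answers are so rare that we can afford about $N/\delta$ thresholds in each step of the search. The algorithm in Table 1 does this. It runs all tests on the same sample.

**Table 1.** Computing a confidence interval from threshold tests.

> **Input:** thresholds $s_1<\dots<s_R$ and tail probabilities $\alpha,\beta$. **Output:** $\hat F$.
>
> 1. **Let** $K=\lceil N/\delta\rceil$ and $L=\lceil\log_K(R+1)\rceil$. **Let** $s_0=-\infty$, and $s_j=+\infty$ for $j>R$. The test at $+\infty$ always answers "low".
> 2. **Let** $r=2+\ln(1/\alpha)/A+\ln(L/\beta)/B_*$. Draw one sample of the size given by (3).
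> 3. **Let** $x=0$. **For** $l=1,\dots,L$:
>    - (a) Run the tests at the indices $x+dK^{L-l}$ for $d=1,\dots,K-1$.
>    - (b) **If** any of them answers "high", **then** replace $x$ by the largest such index.
> 4. **Output** $\hat F=s_x$.

**Lemma 3** Let $s^*$ be the largest threshold below $F(P)-\varepsilon$, possibly $-\infty$. Then $\Pr[\hat F>F(P)]\le\alpha$ and $\Pr[\hat F<s^*]\le\beta$.

**Proof.** Let $J$ be the largest index with $s_J<F(P)$. Suppose $x$ first exceeds $J$ in step $l$. Before that step, $x\le J<x+K^{L-l+1}$, so $x$ equals $J$ rounded down to a multiple of $K^{L-l+1}$. The indices tested in this step therefore belong to a list that does not depend on the sample, and one of them gave a false "high". Summing over $l$ bounds the probability by $LKe^{-rA}$. This is at most $\alpha$, because $K\le e^{2A}$ and $A\ge B_*$.

Let $J'$ be the index of $s^*$, and suppose the final $x$ is below $J'$. Take the first step $l$ after which $x+K^{L-l}\le J'$. Before that step, $x<J'<x+K^{L-l+1}$. Round $J'$ down to a multiple of $K^{L-l}$. The resulting index was tested in step $l$ and exceeds the new $x$, so its test gave a false "low". This index does not depend on the sample. Summing over $l$ gives $Le^{-rB_*}\le\beta$. ∎

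**Proof of Theorem 1.** Use the multiples of $\varepsilon^2$ in $[-1,1]$ as thresholds. Then $s^*\ge F(P)-\varepsilon-\varepsilon^2$, and Lemma 3 gives the required interval. Since $R+1\le4/\varepsilon^2$, we have $L\le1+3\Lambda/A$, and thus $r\le C\Psi(\alpha,\beta)$. The last assertion follows together with Lemma 1. ∎

## 5. Instantiations

We first insert the tail probabilities that sampling algorithms use. We then turn to the utility functions of knowledge discovery, and finally show that the terms in (1) are needed.

### 5.1 Symmetric and Unequal Tails

Table 2 follows from Theorem 1 by substitution.

**Table 2.** Upper bounds, up to constants, on $I(\varepsilon+\varepsilon^2;\alpha,\beta)/S$ for $[0,1]$-valued utility functions.

| Tails $(\alpha,\beta)$ | Basic model | Shared target |
|---|---|---|
| unequal: $(\frac\delta{2N},\frac\delta{2n})$ | $1+\dfrac{\ln_+(\Lambda/A)}B$ | $\dfrac{B+\ln_+(\Lambda/A)}{\ln(1/\delta)}$ |
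| symmetric: $(\frac\delta{4N},\frac\delta{4N})$ | $\dfrac{A+\ln\Lambda}B$ | $\dfrac{A+\ln\Lambda}{\ln(1/\delta)}$ |

In the basic model, the first row is bounded whenever $\varepsilon\ge(\delta/N)^{n/\delta}$. With a shared target, it is bounded if in addition $n\le1/\delta$. The experiments of Scheffer and Wrobel, with $n=10$ and $\delta=0.1$, lie in this range.

The factor $A/B$ in the second row already occurs for a function of the generality $g$ alone, defined on all distributions. Let the view be a bit with mean $g$. Put $\lambda=4N/\delta$ and $\gamma=\lambda^{-1/\varepsilon}$, and consider
$$F(g)=1+\varepsilon\log_\lambda\max(g,\gamma)\in[0,1].$$
Let $\hat F=F(2\hat g/\lambda)$, where $\hat g$ is the sample mean. By Markov's inequality, $\Pr[\hat F>F]\le\delta/2N$. The event $\hat F<F-\varepsilon$ requires $g>\lambda\gamma$ and $\hat g<g/2$. By the Chernoff bound, its probability is at most $e^{-m\lambda\gamma/8}$. Lemma 1 gives $S\le CB/(\lambda\gamma)$.

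On the other hand, $F(2\lambda\gamma)>F(0)+\varepsilon$. An interval of width $\varepsilon$ with both tails at most $\delta/2N$ must cover $F(0)$ with probability at least $1/2$ on the all-zero sample. For $g=2\lambda\gamma$, this sample has probability at least $e^{-4m\lambda\gamma}$. Hence such an interval needs $m\ge A/(4\lambda\gamma)$.

### 5.2 Utility Functions of Contingency Tables

Functions such as $g^a(p-p_0)$ depend on a table with four cells. When the number of cells is fixed, the last term of (1) can be dropped, and $F$ may be unbounded.

**Theorem 2** Let $|\mathcal Z|=d<\infty$. In both models, for every $\mathcal P$ and every $F:\mathcal P\to\mathbb R$,
$$I(2\varepsilon;\alpha,\beta)\le C_d\left(1+\frac{\ln(1/\alpha)}A+\frac{\ln(1/\beta)}{B_*}\right)S_{\rm ind},$$
where $C_d$ depends only on $d$.

**Proof.** Let $m=S_{\rm ind}$, and represent $P$ by the vector $\sqrt P\in\mathbb R^d$. The total variation distance between $P^m$ and $Q^m$ is at most $\sqrt m\,\|\sqrt P-\sqrt Q\|_2$. By Lemma 2, it exceeds $0.2$ if $|F(P)-F(Q)|>\varepsilon$. So $F$ varies by at most $\varepsilon$ on any cube of side $1/(10\sqrt{dm})$.

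Let $\gamma=\min(\alpha,\beta)/2$, and draw a pilot sample of size $m$ with empirical distribution $\hat P$. The binary relative entropy of $x$ from $p$ is at least $(\sqrt x-\sqrt p)^2$. By the Chernoff bound, with probability at least $1-\gamma$,
$$\|\sqrt{\hat P}-\sqrt P\|_\infty\le\sqrt{\ln(2d/\gamma)/m}.$$
This region is covered by at most $\big(1+20\sqrt{d\ln(2d/\gamma)}\big)^d$ of the small cubes.

In each cube that meets $\mathcal P$, pick one utility value $v$, and take the multiples of $\varepsilon$ in $[v-3\varepsilon,v]$ as thresholds. If no cube meets $\mathcal P$, output $-\infty$. When the region contains $\sqrt P$, some threshold lies in $[F(P)-2\varepsilon,F(P)-\varepsilon)$.

Now run Table 1 on fresh views with tails $\alpha/2$ and $\beta/2$. Lemma 3 gives the interval. The bound on the sample size follows from
$$\ln L\le L-1\le\frac{\ln(R+1)}A\le C_d\,\frac{\ln(1/\gamma)}A.\qquad∎$$

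For subgroup discovery with a binary target and known $p_0$, ranking by intervals thus achieves error $2\varepsilon$ with at most $C\,(B/\ln(1/\delta))\,S$ examples, whatever the utility function is.

In the shared-target model, $B_*$ cannot in general be replaced by $B$. Let the target be $1$ with probability $1-\delta$. Let the view then reveal a utility in $\{0,1\}$, and let it be blank otherwise. Then $S=1$, but an interval of width less than $1$ has $\alpha+\beta\ge\delta^m$.

Theorem 2 also justifies, for contingency tables with known $p_0$, the inference from "no interval" to "no algorithm". Scheffer and Wrobel use this inference for $\frac g{1-g}(p-p_0)^2$. Its premise, however, fails for that function when $p_0$ is the true overall frequency. The function then equals $g(1-g)(p-p')^2\le1/4$, where $p'$ is the target frequency outside the subgroup. This is a multiple of the Gini gain, for which intervals are known (De Rosa & Cesa-Bianchi, 2017).

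### 5.3 Negative Results

We now work in the basic model. If neither the range nor the number of cells is bounded, the inference above is false.

**Proposition 1** There are a family $\mathcal P$ and an unbounded utility function for which $\lceil\log_2(N^2/\delta)\rceil$ examples suffice to find the $n$ best hypotheses exactly, for all $N,n,\delta$, although $I(w;\frac14,\frac14)=\infty$ for every finite $w$.

**Proof.** The utility is a positive integer. A view shows its binary expansion, with each bit independently replaced by a question mark with probability $1/2$. Compare two hypotheses by length, and then by the first position at which both bits have been seen and differ. Under any dependence, this comparison is wrong with probability at most $2\cdot2^{-m}$. A union bound over the pairs gives the first claim.

For the second claim, take an integer with a leading one, then $L$ uniformly random bits, and then more than $\log_2w$ zeros. A covering interval of width $w$ identifies the random bits. From $m$ views, this succeeds with probability at most $(1-2^{-m-1})^L$, which tends to zero with $L$. ∎

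The comparisons in this example need a sample that grows with $N$. To match Theorem 1, the hypotheses must be able to recognize where they differ even when the differing digits are hidden.

**Theorem 3 (Optimality)** Let $N,n,\delta,\varepsilon,\alpha,\beta$ be as in Section 3, and let $w\le\sqrt\varepsilon$.

(a) There are a finite family $\mathcal P$ and $F:\mathcal P\to[0,1]$ with $S_{\rm ind}=1$ and $I(w;\alpha,\beta)\ge c\,\Psi(\alpha,\beta)$.

(b) The same holds with $S=1$ if the last denominator in (1) is replaced by $B+\ln\log_2N$. In particular, it holds with $S=1$ and $\Psi$ unchanged when $\log_2N\le n/\delta$.

**Proof.** It suffices to attain the largest term of (1). The first term is attained because $I\ge1$.

*The tail terms.* Let the view be a bit. Under $P_0$ it has mean $\delta/2N$ and the utility is $0$. Under $P_1$ it has mean $1-\delta/2n$ and the utility is $1$. Lemma 1, with the bit as estimator, gives $S=1$.

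For any valid interval, the event $\hat F>0$ has probability at most $\alpha$ under $P_0$ and at least $1-\beta$ under $P_1$. Data processing for relative entropy gives
$$m\ln(2N/\delta)\ge m\,\mathrm{KL}(P_1\|P_0)\ge\tfrac34\ln(1/\alpha)-\ln2\ge\tfrac14\ln(1/\alpha).$$
Exchanging the distributions gives $m\ln(2n/\delta)\ge\frac14\ln(1/\beta)$.

*Construction for the last term.* Put $b=\delta/8n$ for (a), and $b=\delta/(4n\log_2N)$ for (b). The quantity $\ln(96/b)$ is at most four times the claimed denominator. So it suffices to prove
$$I(w;\alpha,\beta)\ge\frac{\ln(\Lambda/A)}{\ln(96/b)}.\tag{4}$$
We may assume that the right side exceeds $1$. Let $k\ge1$ be the largest integer with $(96/b)^k<\Lambda/A$. We will show that $I>k$, which implies (4).

Choose a prime $q$ between $4kN^2/\delta$ and $8kN^2/\delta$. Let $V$ be the space of homogeneous polynomials of degree $k$ over $\mathbb F_q$ in the variables $x_0,\dots,x_{2k+1}$. Its dimension is $\binom{3k+1}k\le8^k$. For $i\in\mathbb F_q$, define the linear form
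$$\ell_i=x_0+ix_1+\dots+i^{2k+1}x_{2k+1}.$$
By the Vandermonde determinant, any $2k+2$ of these forms are linearly independent.

We use the elements of $V$, in any fixed order, as digits. Let $L=\lceil b^{-k}\rceil$. Each string $\theta\in V^L$ defines a distribution $P_\theta$, whose utility is the lexicographic rank of $\theta$ divided by $|V|^L$. A view contains, independently for each position $l$:

- a uniform $i\in\mathbb F_q$ together with the residue of $\theta_l$ modulo $\ell_i$;
- independently, with probability $1-b$, the digit $\theta_l$ itself.

Since $L\le2b^{-k}$ and $\ln q\le3kA$,
$$\ln|V|^L\le6k(8/b)^kA\le\tfrac12(96/b)^kA<\Lambda/2 .$$
Distinct utilities therefore differ by more than $\sqrt\varepsilon\ge w$.

*No interval exists for $k$ views.* A valid interval would identify a uniformly random $\theta$ with probability at least $1/2$. With probability $1-(1-b^k)^L\ge1-e^{-1}$, some digit is withheld in all $k$ views. Let $i_1,\dots,i_k$ be the indices drawn at that position. Adding any scalar multiple of $\ell_{i_1}\cdots\ell_{i_k}\in V$ to the digit leaves the likelihood of the sample unchanged. The success probability is thus at most $e^{-1}+1/q<1/2$.

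*One example reveals where any two strings first differ.* Suppose two digits $u,u'$ are reported modulo $\ell_i$ and $\ell_j$. The two residues determine whether $u-u'$ lies in the ideal $(\ell_i,\ell_j)$. If it does not, we say that the reports *conflict*. Equal digits never conflict. Comparing restrictions of polynomials on their intersection is an idea from low-degree testing (Raz & Safra, 1997). Here it must work even when $i$ and $j$ are dependent.

Fix $z=u-u'\ne0$. Form the graph on $\mathbb F_q$, with loops allowed, whose edges are the pairs $\{i,j\}$ with $z\in(\ell_i,\ell_j)$. Suppose it had $k+1$ disjoint edges. The forms involved are linearly independent, so a linear change of variables turns them into distinct variables. Each monomial of $z$ would then contain a variable from each of these $k+1$ edges. This is impossible in degree $k$.

The vertices of a maximal family of disjoint edges therefore form a set of size at most $2k$ that meets every edge. Both $i$ and $j$ are uniform. So, under any dependence, the reports fail to conflict with probability at most $4k/q$.

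Apply this to the first differing position of each pair of distinct strings. Except with probability $\binom N2\,4k/q\le\delta/2$, the first conflict of every pair is at its first difference. We then know the prefix tree of the $N$ strings. Its nodes at depth $l$ are the sets of hypotheses that share their first $l$ digits.

*Ordering the tree.* Following Sleator and Tarjan (1983), call a node *heavy* if it contains more than half of the hypotheses of its parent, and *light* otherwise. Call a node at depth $l$ *visible* if one of its hypotheses has shown its $l$-th digit, and *hidden* otherwise. We order the children of each node as follows:

1. the heavy child, if it exists and is hidden;
2. the visible children, by decreasing digit;
3. the hidden light children.

This induces an order on the hypotheses, with ties inside a leaf broken arbitrarily. We output the first $n$.

Fix a set $G^*$ of $n$ best hypotheses. Let $\mathcal E$ be the event that every light node containing a member of $G^*$ is visible, and so is its heavy sibling if it has one. On $\mathcal E$, let $h\in G^*$ have larger utility than $h'$, and consider the two sibling nodes at which they separate.

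- If the node of $h$ is heavy and hidden, it comes first.
- If it is heavy and visible, it precedes all siblings with smaller digits, because the hidden ones are light.
- If it is light, then it is visible, and the node of $h'$ is visible or light. Again the node of $h$ comes earlier.

So each member of $G^*$ precedes every hypothesis of smaller utility. If $G\ne G^*$, the largest utility outside $G$ is attained in $G^*$. No member of $G$ can have a smaller utility, and the output is exactly optimal.

It remains to bound the probability that $\mathcal E$ fails. A path contains at most $\log_2N$ light nodes, and each node is hidden with probability at most $b$. Under any dependence, the probability is at most $2nb\log_2N$, which is $\delta/2$ in case (b).

With independent views, a node of size $s$ is hidden with probability $b^s$. The light nodes on a path have distinct sizes, and their heavy siblings are larger. The probability is then at most $2n\sum_{s\ge1}b^s\le4nb$, which is $\delta/2$ in case (a). In both cases, one example suffices. ∎

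The algorithm in this proof compares hypotheses directly, and this is unavoidable. Call an algorithm a *scoring algorithm* if it draws $m$ examples, applies one possibly randomized real score function separately to the views of each hypothesis, and returns the $n$ highest scores. Ties are broken by an independent uniform number, which we regard as part of the score. The score need not resemble the utility.

**Proposition 2** If a scoring algorithm with $m$ examples solves the $n$-best problem with error $w$ on independent instances, then $I(w;\frac\delta{2N},\frac\delta{2n})\le Cm$.

**Proof.** Let $p$ be as in the proof of Lemma 2. Let $u(P)$ be a cutoff that the score $\sigma$ exceeds with probability $p$ under $P$. Suppose $F(P')>F(P)+w$, and take $n$ independent copies of $P'$ and $N-n$ of $P$. The algorithm fails if some copy of $P$ scores above $u(P)$ and some copy of $P'$ does not. By independence and (2), $\Pr_{P'}[\sigma\le u(P)]\le\beta_0$.

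Define $\hat F=\inf\{F(P):\sigma\le u(P)\}$. Under $P'$, the event $\hat F>F(P')$ implies $\sigma>u(P')$, so it has probability at most $\alpha_0$. The event $\hat F<F(P')-w$ is the union of the nested events $\{\sigma\le u(P)\}$ with $F(P)<F(P')-w$. A countable subfamily has the same union, so its probability is at most $\beta_0$. As in (3), the median of a constant number of repetitions has the required tails. ∎

Together with Lemma 1, this shows that scoring and intervals with unequal tails have the same sample size up to constants. Under the conditions of Theorem 3, the factor $1+\ln_+(\Lambda/A)/B$ is therefore the worst-case price of judging each hypothesis by itself.

## 6. Discussion and Related Results

The requirement that Scheffer and Wrobel place on a utility function is necessary in our models, for bounded utilities and for contingency tables. In the basic model, their worst-case sample bound can exceed the optimum for two reasons, once the best estimator is used and an extra error of $\varepsilon^2$ is allowed. One is the symmetry of the interval, which Lemma 1 removes. The other is an iterated logarithm, which no scoring algorithm can avoid in general. With $N=2$, Lemma 2 and Theorem 3 also show that the factor $\ln\ln(1/\varepsilon)$ in the general reduction from tests to estimates cannot be improved.

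Our results concern worst-case sample sizes over unstructured hypothesis spaces. They do not limit what sequential sampling can save on an easy instance. The tests in Lemma 2 come from a minimax argument, so we make no claim about the time needed to compute them.

Two questions remain open. For dependent views and $\log_2N>n/\delta$, our upper and lower bounds differ by the term $\ln\log_2N$ in one denominator. Also, the utility functions of Theorem 3 are defined on a restricted family of distributions. We do not know whether the iterated logarithm can occur for a utility function that is defined on all distributions over a large alphabet.
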